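# A Tight Lower Bound for the Zhang–Zhao–Wang Descent Method with Arbitrary Nonnegative Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** For mixed variational inequalities with a bounded Lipschitz monotone mapping and a Lipschitz convex term, the descent method of Zhang, Zhao and Wang finds an iterate with residue $O(N^{-1/4})$ in $N$ steps. It is shown that, in dimension proportional to $N$, no nonnegative step sizes improve this order, even if they are chosen with full knowledge of the problem. On one problem the lower bound holds for all admissible auxiliary mappings, with subgradients taken from active linear pieces. On another it holds for the identity auxiliary mapping and all subgradients.

**Keywords** Auxiliary problem principle, descent direction, lower bound, mixed variational inequalities.

## 1 Introduction

The auxiliary problem principle of Cohen$^{[1,2]}$ solves a variational inequality through a sequence of simpler ones, built from an auxiliary mapping that the user is free to choose. Zhu and Marcotte$^{[3]}$ analyzed such schemes under co-coercivity. Extending a method of Xiu, et al.$^{[4]}$, Zhang, Zhao and Wang$^{[5]}$ derived from this principle a descent direction for monotone mixed variational inequalities. Their direction combines the solution of the auxiliary problem with an explicit subgradient at the current point. They gave no rate, but their descent inequality yields a residue of order $N^{-1/4}$ after $N$ steps.

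Their step size is proportional to the squared residue, so one may hope to do better with longer steps or with a better auxiliary mapping. For the extragradient method such hopes are justified. Golowich, et al.$^{[6]}$ proved a lower bound of order $N^{-1/2}$ for constant steps, and Wu, et al.$^{[7]}$ recently obtained nearly $N^{-1}$ on biaffine problems by varying the positive steps alone.

In this paper we show that the direction of [5] cannot be accelerated in this way. We construct unconstrained problems of dimension $O(N)$ on which the first $N$ iterates all have residue at least a constant times $\sqrt{MD}\,N^{-1/4}$. Here $M$ bounds the mapping and the subgradients, $D$ bounds the initial distance to the solution, and $N\ge\max\{M/D,D/M\}^2$. This matches the upper bound in all three parameters. The problem is fixed before the nonnegative steps are chosen, so every line search along the direction is covered. One may also choose freely either the admissible auxiliary mappings, when the subgradients come from active pieces, or the subgradients, when the auxiliary mapping is the identity. We know of no earlier lower bound for this method.

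Several ingredients are borrowed. A slow rotation tuned to $N$ is used in [6]. Maxima of linear functions and chains of coordinates are classical in lower bounds$^{[8,9]}$. Bassily, et al.$^{[10]}$ showed that subgradient steps can accumulate like noise, and Amir, et al.$^{[11]}$ used this to prove that gradient descent with a fixed step needs $\Omega(\varepsilon^{-4})$ iterations to generalize. The new ingredient is a rotation-invariant barrier function that controls a step of any nonnegative length, for any admissible auxiliary mapping.

## 2 Preliminaries

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $F:H\to H$ and a convex function $\phi:H\to\mathbb R$, we seek $x^*\in X$ with
$$\langle F(x^*),y-x^*\rangle+\phi(y)-\phi(x^*)\ge0,\quad\forall y\in X.\tag{2.1}$$
A problem, together with a starting point $x^0\in X$, belongs to the class $\mathcal P(M,D)$ if:

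(A₁) $F$ is monotone and 1-Lipschitz, $\|F(x)\|\le M$ on $X$, and $\phi$ is $M$-Lipschitz.

(A₂) Some solution satisfies $\|x^0-x^*\|\le D$.

Let $\lambda>0$, and let $\Gamma:H\to H$ be continuous and strongly monotone with parameter $\beta$. For $x\in X$, let $\omega=\omega(x)\in X$ be the unique solution of the auxiliary problem
$$\langle\Gamma(\omega)-\Gamma(x)+\lambda F(x),y-\omega\rangle+\lambda[\phi(y)-\phi(\omega)]\ge0,\quad\forall y\in X.\tag{2.2}$$
We call $(\Gamma,\lambda)$ *admissible* if hypothesis (H₂) of [5] holds, that is, if for some $\alpha\in(0,\beta)$,
$$\lambda\|F(x)-F(\omega(x))\|\le\alpha\|x-\omega(x)\|,\quad\forall x\in X.\tag{2.3}$$
Under (A₁), the pair $(I,1/2)$ is admissible with $\alpha=1/2$. To compare different pairs on one scale, we measure accuracy by the residue
$$r(x)=\|x-\omega(x)\|\quad\text{computed with }(\Gamma,\lambda)=(I,1/2).$$

Put $\xi=\lambda^{-1}[\Gamma(x)-\Gamma(\omega)]-F(x)$. Then (2.2) says that $\phi(y)\ge\phi(\omega)+\langle\xi,y-\omega\rangle$ on $X$. For $\gamma\in\partial\phi(x)$, the direction of [5] is $-d$, where
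$$d=\Gamma(x)-\Gamma(\omega)+\lambda[F(\omega)+\gamma]=\lambda[F(x)+F(\omega)+\gamma+\xi].\tag{2.4}$$

**Lemma 2.1**$^{[5]}$ *If $F$ is monotone, $(\Gamma,\lambda)$ is admissible and $x^*$ solves (2.1), then $\langle d,x-x^*\rangle\ge(\beta-\alpha)\|x-\omega\|^2$.*

*Proof* By monotonicity and (2.1), both $\langle F(x)+\gamma,x-x^*\rangle$ and $\langle F(\omega)+\xi,\omega-x^*\rangle$ are nonnegative. By (2.3), $\lambda\langle F(\omega)+\xi,x-\omega\rangle\ge(\beta-\alpha)\|x-\omega\|^2$. Now use (2.4). ∎

## 3 Main Results

We study the following scheme. The method of [5] is the case of a fixed pair $(\Gamma,\lambda)$ and one particular formula for $t_k$.

**Algorithm 3.1** Starting from $x^0$, repeat for $k=0,1,\dots$:

**Step 1** Choose an admissible pair $(\Gamma_k,\lambda_k)$ and solve (2.2) at $x^k$.

**Step 2** Choose $\gamma^k\in\partial\phi(x^k)$ and form $d^k$ by (2.4).

**Step 3** Choose any $t_k\ge0$ and set $x^{k+1}=P_X[x^k-t_kd^k]$, where $P_X$ is the projection onto $X$.

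The upper bound follows from the argument of [5].

**Proposition 3.1** *For a problem in $\mathcal P(M,D)$, take $(\Gamma_k,\lambda_k)=(I,1/2)$ and $t_k=r(x^k)^2/(2\|d^k\|^2)$, with $t_k=0$ if $r(x^k)=0$. Then*
$$\sum_{k=0}^\infty r(x^k)^4\le16M^2D^2,\qquad\min_{k<N}r(x^k)\le2\sqrt{MD}\,N^{-1/4}.$$

*Proof* Putting $y=x$ in (2.2) gives $r(x)\le M$, so $\|d^k\|\le2M$. By Lemma 2.1,
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{r(x^k)^4}{4\|d^k\|^2}.\tag{3.1}$$
Summing over $k$ proves both bounds. ∎

We now construct the hard problems. The mapping $F$ will rotate at a small speed $\sigma$. A step with $t\lambda=\tau$ damps this rotation by only about $\tau\sigma^2$, while the subgradient excites it by about $\tau^2M^2$. The best net progress is then of order $\sigma^4/M^2$.

Until Theorem 3.1, let $D=2$ and fix an integer $N\ge\max\{M/2,2/M\}^2$. Put
$$\sigma=10^{-4}\sqrt M\,N^{-1/4},\qquad n=16\cdot10^{16}N,\qquad c=\sqrt{7/8},\qquad s=\sqrt{1/8}.$$
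Then $\sigma\le10^{-3}\min\{1,M\}$ and $M/\sqrt n=\sigma^2/4$. We have not optimized the constants.

Let $X=H=(\mathbb R\times\mathbb C\times\mathbb R)^n$, regarded as $\mathbb R^{4n}$, and write the $j$th block of $x$ as $(h_j,z_j,u_j)$. Let $g_j$ and $e_j$ have $j$th block $(-c,s,0)$ and $(0,0,1)$, respectively, and all other blocks zero.

Let $J$ act on each block by $(h,z,u)\mapsto(0,\mathrm iz,0)$. Let $B$ map each vector of the orthonormal list $e_1,g_1,\dots,e_n,g_n$ to the next one, and let it vanish on $g_n$ and on the orthogonal complement of the list. Then $T=B-B^*$ and $S=J+\sigma T$ are skew-symmetric, with $\|T\|\le2$ and $\|S\|\le1.1$.

Writing $\rho=\|x\|$ and $t_+=\max\{t,0\}$, define
$$a(\rho)=\min\{1,9/\rho^2\},\qquad b(\rho)=5(1-4/\rho^2)_+,$$
$$G(x)=a(\rho)Sx+b(\rho)\frac{x}{\rho},\qquad F(x)=\sigma G(x)+\frac12P(x).$$
Here $G(0)=0$, and $P$ is the projection onto the ball $\|x\|\le\sigma^2$. The starting point is $x^0=-g_1+g_2/10$. The function $\phi$ is either of
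$$\phi_1(x)=M\max_j\langle g_j,x\rangle,\qquad\phi_2(x)=M\Big(\sum_j\langle g_j,x\rangle_+^2\Big)^{1/2}.$$

Let $K$ be the convex cone generated by $g_1,\dots,g_n$. Both functions are support functions of compact convex subsets of $K\cap\{\|\cdot\|\le M\}$, and both dominate $\frac Mn\sum_j\langle g_j,x\rangle$. Hence every $\gamma\in\partial\phi(x)$ satisfies
$$\gamma\in K,\qquad\|\gamma\|\le M,\qquad\langle\gamma,x\rangle=\phi(x)\ge-\sigma^2\|x\|/4.\tag{3.2}$$
Finally, put $m(x)=\max\{1,\|x\|\}$.

**Proposition 3.2** *For either choice of $\phi$, the following hold.*

(i) *$\|F(x)\|\le7\sigma$ and $m(x)\|G(x)-G(y)\|\le40\|x-y\|$ for all $x,y$.*

(ii) *The problem belongs to $\mathcal P(M,2)$ and has a unique solution.*

(iii) *Every admissible pair satisfies $\beta>\lambda/2$.*

*Proof* (i) The two terms of $G$ are orthogonal, $\rho a(\rho)\le3$ and $b\le5$. Thus $\|G\|\le6$ and $\|F\|\le7\sigma$.

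For $\rho\notin\{0,2,3\}$ and $v=v_1x/\rho+v_2$ with $v_2\perp x$, we have
$$G'(x)v=(aSv+a'v_1Sx)+\Big(b'v_1\frac x\rho+\frac b\rho v_2\Big).$$
The first bracket has norm at most $1.1(a+\rho|a'|)\|v\|$, and the second at most $\max\{b',b/\rho\}\|v\|$. Each bound is at most $10\|v\|/m(x)$, so $\|G'(x)\|\le20/m(x)$.

The mapping $G$ is continuous and piecewise smooth on every segment. If $\|x-y\|\le m(x)/2$, then $m\ge m(x)/2$ on $[x,y]$, and integration gives the claim. Otherwise the claim follows from $\|G\|\le6$.

(ii) We have
$$\langle G'(x)v,v\rangle=b'v_1^2+\frac b\rho\|v_2\|^2+a'v_1\langle Sx,v_2\rangle.$$
For $\rho<3$ this is nonnegative because $a'=0$. For $\rho>3$ it is nonnegative because
$$4b'b/\rho\ge444\rho^{-4}>393\rho^{-4}\ge(1.1\rho a')^2.$$
Thus $G$ is monotone. Therefore $F$ is monotone, has Lipschitz constant at most $20\sigma+1/2\le1$, and is strongly monotone with parameter $1/2$ on the ball $\|x\|\le\sigma^2$.

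By Brouwer's theorem, the problem restricted to the unit ball has a solution $x^*$. Testing with $y=0$ and using (3.2), we get
$$\tfrac12\min\{\|x^*\|,\sigma^2\}\|x^*\|\le\langle F(x^*),x^*\rangle\le\sigma^2\|x^*\|/4.$$
Hence $\|x^*\|\le\sigma^2/2$. Being an interior point, $x^*$ solves (2.1) on $H$. Every solution on $H$ obeys the same bound, so strong monotonicity gives uniqueness. Clearly $\|x^0-x^*\|\le2$.

(iii) Since $\xi\in\partial\phi(\omega)$ and $-F(x^*)\in\partial\phi(x^*)$, we have $\langle\xi+F(x^*),\omega-x^*\rangle\ge0$. It follows that
$$\beta\|\omega(x)-x^*\|\le\|\Gamma(x)-\Gamma(x^*)\|+\lambda\|F(x)-F(x^*)\|.$$
For $x\ne x^*$ close to $x^*$, both $x$ and $\omega(x)$ therefore lie in the ball of radius $\sigma^2$. They are distinct, because $x$ is not a solution. On that ball $\|F(x)-F(\omega)\|\ge\frac12\|x-\omega\|$, so (2.3) gives $\beta>\alpha\ge\lambda/2$. ∎

For an admissible pair, put $\delta=\|x-\omega\|$. By Proposition 3.2, $\langle\xi,x-\omega\rangle\ge\delta^2/2-7\sigma\delta$. By (3.2), $\langle\xi,\omega\rangle\ge-\sigma^2(m(x)+\delta)/4$. Adding these gives
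$$\langle\xi,x\rangle\ge\delta^2/2-8\sigma\delta-\sigma^2m(x)/4.\tag{3.3}$$

For $0\le\theta\le1/32$, define the barrier function
$$\Psi_\theta(x)=\Phi(x)-\Big(\frac78+\theta\Big)\|x\|^2,\qquad\text{where}\quad\Phi(x)=\sum_j(ch_j+s|z_j|)_+^2.$$
Since $\Phi(x)\le\|x\|^2$, we have $\Psi_\theta(x)\le\|x\|^2/8$.

**Proposition 3.3** (i) *If $w\in K$, then*
$$\Psi_\theta(x-w)\ge\Psi_\theta(x)+\Big(\frac14+2\theta\Big)\langle w,x\rangle+\frac1{32}\|w\|^2.$$

(ii) *If $v=\mu Jx+\nu x+\zeta$ with $\mu,\nu\in\mathbb R$ and $\zeta\in H$, then*
$$\Psi_\theta(x-v)\ge(1-2\nu)\Psi_\theta(x)-4\|x\|\|\zeta\|-\|v\|^2.$$

*Proof* (i) It suffices to treat one block $(h,z,u)$, on which $w=q(-c,s,0)$ with $q\ge0$. Put
$$\ell=s\operatorname{Re}z-ch,\qquad A_0=ch+s|z|,\qquad A_1=\big(c(h+cq)+s|z-sq|\big)_+.$$
From $|z-sq|\ge|z|-sq$ we get $A_0\le A_1-\frac34q$. From $|z-sq|\ge sq-\operatorname{Re}z$ we get $A_1\ge q-\ell$. Hence
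$$A_1^2-(A_0)_+^2\ge A_1^2-\Big(A_1-\frac34q\Big)^2=\frac32qA_1-\frac9{16}q^2\ge\frac{15}{16}q^2-\frac32q\ell.$$
The squared norm of the block changes by $q^2-2q\ell$. Its contribution to $\Psi_\theta$ therefore changes by at least $(\frac1{16}-\theta)q^2+(\frac14+2\theta)q\ell$.

(ii) Let $p$ have blocks $(ch_j+s|z_j|)_+\,(c,sz_j/|z_j|,0)$, where $z_j/|z_j|$ means $1$ if $z_j=0$. Then
$$\|p\|^2=\langle p,x\rangle=\Phi(x),\qquad\langle p,Jx\rangle=0.$$
For every $y$, the Cauchy–Schwarz inequality gives $2\langle p,y\rangle\le2\sqrt{\Phi(x)\Phi(y)}\le\Phi(x)+\Phi(y)$. Taking $y=x-v$, we obtain
$$\Phi(x-v)\ge(1-2\nu)\Phi(x)-2\|x\|\|\zeta\|.$$
Combine this with $\|x-v\|^2\le(1-2\nu)\|x\|^2+2\|x\|\|\zeta\|+\|v\|^2$ and $7/8+\theta\le1$. ∎

The next estimate is uniform in the step size and in the auxiliary mapping.

**Proposition 3.4** *Let $(\Gamma,\lambda)$ be admissible, let $\gamma\in\partial\phi(x)$ have norm $M$, and let $x^+=x-td$ with $t\ge0$. If $\Psi_\theta(x)\ge0$, then*
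$$\Psi_\theta(x^+)\ge\chi\Psi_\theta(x)-\Delta\,m(x)^2,\qquad\Delta=\frac1{2048N},$$
*where $\chi=1$ if $\|x\|\le2$ and $\chi=1/2$ otherwise.*

*Proof* Write $m=m(x)$ and $\tau=t\lambda$. By (2.4), $x^+=x-v-w$, where
$$v=\tau[F(x)+F(\omega)],\qquad w=\tau(\gamma+\xi)\in K.$$
Vectors in $K$ have nonnegative inner products, so $\tau M\le\|w\|\le2\tau M$. Also $\|v\|\le14\tau\sigma$. By (3.2) and (3.3),
$$\langle w,x-v\rangle\ge\tau\big(\delta^2/2-8\sigma\delta-\sigma^2m/2\big)-28\tau^2\sigma M.\tag{3.4}$$

Next, with $a$ and $b$ evaluated at $\|x\|$, we have $v=2\tau\sigma aJx+\nu x+\zeta$. Here $\nu=0$ if $\|x\|\le2$ and $\nu=2\tau\sigma b/\|x\|$ otherwise, while
$$\zeta=\tau\Big[2\sigma^2aTx+\sigma\big(G(\omega)-G(x)\big)+\tfrac12P(x)+\tfrac12P(\omega)\Big].$$
By Proposition 3.2(i), $\|\zeta\|\le\tau(13\sigma^2+40\sigma\delta/m)$. Moreover, $2\nu\le\frac12+2\nu^2$, $\nu\|x\|\le10\tau\sigma$ and $0\le\Psi_\theta(x)\le\|x\|^2/8$. Thus
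$$(1-2\nu)\Psi_\theta(x)\ge\chi\Psi_\theta(x)-25\tau^2\sigma^2.$$
Proposition 3.3(ii) now gives
$$\Psi_\theta(x-v)\ge\chi\Psi_\theta(x)-\tau(52\sigma^2m+160\sigma\delta)-221\tau^2\sigma^2.$$

Apply Proposition 3.3(i) at $x-v$, using (3.4) and $\frac14\le\frac14+2\theta\le\frac12$. This yields
$$\Psi_\theta(x^+)\ge\chi\Psi_\theta(x)+\tau\Big(\frac{\delta^2}8-164\sigma\delta-53\sigma^2m\Big)+\tau^2\Big(\frac{M^2}{32}-14\sigma M-221\sigma^2\Big).$$
Minimizing over $\delta$ shows that the first bracket is at least $-54000\,\sigma^2m$. The second is at least $M^2/64$, because $\sigma\le10^{-3}M$. Minimizing over $\tau$, we obtain
$$\Psi_\theta(x^+)\ge\chi\Psi_\theta(x)-16\cdot54000^2\,\frac{\sigma^4}{M^2}\,m^2.$$
Since $\sigma^4/M^2=10^{-16}/N$, the coefficient of $m^2$ is smaller than $\Delta$. ∎

**Proposition 3.5** *If $\Psi_0(x)\ge m(x)^2/64$, then $r(x)>\sigma/1000$.*

*Proof* Take $(\Gamma,\lambda)=(I,1/2)$, so that $F(x)+\xi=2(x-\omega)$ and $\delta=r(x)$. Suppose that $\delta\le\sigma/1000$. With $\rho=\|x\|$, inequality (3.3) gives
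$$\sigma b(\rho)\rho\le\langle F(x),x\rangle\le2\delta\rho+8\sigma\delta+\sigma^2m(x)/4.$$
Since $b$ vanishes for $\rho\le2$, it follows that $b(\rho)\le0.003$. Hence $\rho<3$ and $a(\rho)=1$. By the definition of $F$,
$$\|\sigma Jx+\xi\|\le2\delta+\sigma b(\rho)+6\sigma^2+\sigma^2/2<\sigma/50.\tag{3.5}$$

On the other hand, the $z$-part of $\xi\in K$ has norm $s\|\xi\|$. Therefore
$$\|\sigma Jx+\xi\|^2\ge\sigma^2\|z\|^2-2\sigma s\|z\|\|\xi\|+\|\xi\|^2\ge c^2\sigma^2\|z\|^2.$$
Furthermore,
$$\frac{m(x)^2}{64}\le\Psi_0(x)\le(c\|h\|+s\|z\|)^2-c^2\|x\|^2\le2cs\,m(x)\|z\|.$$
So $c\|z\|\ge1/(128s)>1/50$, which contradicts (3.5). ∎

**Theorem 3.1** *Let $M,D>0$, and let $N\ge\max\{M/D,D/M\}^2$ be an integer. There are two problems in $\mathcal P(M,D)$, each with $X=H$ of dimension $O(N)$ and with a unique solution, for which*
$$r(x^k)\ge10^{-8}\sqrt{MD}\,N^{-1/4},\qquad0\le k\le N,\tag{3.6}$$
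*holds in the following sense.*

(i) *In the first problem, $\phi$ is a maximum of finitely many linear functions. The bound holds for every run of Algorithm 3.1 in which each $\gamma^k$ is the gradient of a linear function attaining this maximum at $x^k$.*

(ii) *In the second problem, the bound holds for every run with $\Gamma_k=I$ for all $k$. In each such run, $\phi$ is differentiable at $x^0,\dots,x^N$.*

*Proof* For $\kappa>0$, replace $F,\phi,\Gamma,x^0$ by $\kappa F(\cdot/\kappa)$, $\kappa^2\phi(\cdot/\kappa)$, $\kappa\Gamma(\cdot/\kappa)$, $\kappa x^0$. This preserves admissibility and multiplies $M$, $D$, the iterates and their residues by $\kappa$. We may therefore assume $D=2$ and use the problems constructed above.

Suppose first that $\|\gamma^k\|=M$ for all $k<N$. We claim that
$$\Psi_0(x^k)\ge\theta_k\,m(x^k)^2,\qquad\theta_k=\frac1{32}-32k\Delta,\qquad0\le k\le N.\tag{3.7}$$
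Note that $1/64\le\theta_k\le1/32$. For $k=0$ the claim follows from $\Phi(x^0)=1$ and $\|x^0\|^2=1.01$.

Assume (3.7) for some $k<N$, and put $m=m(x^k)$. Proposition 3.4 with $\theta=0$ gives
$$\Psi_0(x^{k+1})\ge(\chi\theta_k-\Delta)m^2.\tag{3.8}$$
The right side is at least $\theta_k-\Delta$ if $\|x^k\|\le2$, and at least $2\theta_k-4\Delta$ otherwise. In both cases $\Psi_0(x^{k+1})\ge\theta_{k+1}$.

The right side of (3.8) is also at least $m^2/256$. Since $\Psi_0\le\|\cdot\|^2/8$, this gives $m^2\le32\|x^{k+1}\|^2$. By (3.7) we have $\Psi_{\theta_k}(x^k)\ge0$, so Proposition 3.4 with $\theta=\theta_k$ yields
$$\Psi_{\theta_k}(x^{k+1})\ge-\Delta m^2\ge-32\Delta\|x^{k+1}\|^2.$$
That is, $\Psi_0(x^{k+1})\ge\theta_{k+1}\|x^{k+1}\|^2$. This completes the induction. Proposition 3.5 now gives $r(x^k)>10^{-7}\sqrt M\,N^{-1/4}$, which implies (3.6).

For (i), take $\phi=\phi_1$. Each $\gamma^k$ equals some $Mg_j$, so it has norm $M$.

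For (ii), take $\phi=\phi_2$. Wherever $\phi_2$ is positive, it is differentiable and its gradient has norm $M$. It thus suffices to prove that $\phi_2(x^k)>0$ for $k\le N$.

Let $H_j$ be the subspace of vectors whose blocks after the $j$th vanish. Say that $x$ has *front* $j$ if $x\in H_j$ and $\langle g_j,x\rangle>0$. The point $x^0$ has front $2$. If $x$ has front $j<n$, then
$$x-\lambda F(x)\in H_j-\mu e_{j+1},\qquad\mu=\lambda\sigma^2a(\|x\|)\langle g_j,x\rangle>0.$$
The point $\omega$ is the unique minimizer of $\lambda\phi_2(y)+\frac12\|y-x+\lambda F(x)\|^2$. Projecting $y$ onto $H_j-\mu e_{j+1}$ increases neither term, so $\omega\in H_j-\mu e_{j+1}$.

Now $TH_j\subset H_j+\mathbb Re_{j+1}$, $Te_{j+1}=g_{j+1}-g_j$ and $\nabla\phi_2(x)\in H_j$. Hence $d\in H_{j+1}$ and
$$\langle g_{j+1},d\rangle=-\lambda\mu\sigma^2a(\|\omega\|)<0.$$
Thus $x-td$ has front $j+1$ if $t>0$, and front $j$ if $t=0$. Since $N+2<n$, each of $x^0,\dots,x^N$ has a front, and $\phi_2$ is positive there. ∎

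Because Theorem 3.1 allows arbitrary nonnegative steps, problems for different $N$ can be combined into one.

**Theorem 3.2** *There is a problem in $\mathcal P(2,2)$ with $X=H=\ell_2$ on which every run of Algorithm 3.1 with $\Gamma_k=I$ for all $k$ satisfies*
$$r(x^k)\ge\frac{10^{-9}}{k^{1/4}\log_2k},\qquad k\ge2.$$
*In particular, $\sum_kr(x^k)^p=\infty$ for every $0<p<4$.*

*Proof* For $j\ge1$, take the problem of Theorem 3.1(ii) with $M=D=1/j$ and $N=2^j$. Its solution is $0$, and its convex function vanishes there. On the Hilbert direct sum of these spaces, let $F$ act componentwise, let $\phi$ be the sum of the convex functions, and let $x^0$ consist of the starting points. Since $\sum_jj^{-2}<4$, this problem belongs to $\mathcal P(2,2)$.

With $\Gamma_k=I$, the auxiliary problem and the subgradients split into components. Admissibility passes to each component, as one sees by setting the other components to zero in (2.3). Each component of a run is therefore a run for the corresponding problem, and its residue is at most $r(x^k)$.

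Apply (3.6) to the component $j=\lceil\log_2k\rceil$, and use $j\le2\log_2k$ and $k\le2^j\le2k$. ∎

**Remark 3.1** By Proposition 3.1 and Theorem 3.2, the least exponent for which the residues of the method in Proposition 3.1 are always summable is exactly $4$. In particular, the assertion $\sum_k\|x^k-\omega(x^k)\|<\infty$ in the proof of [5, Theorem 3.2] does not hold in general. That proof uses it only to conclude that the residues tend to zero, which is true in the setting of Proposition 3.1.

**Remark 3.2** For $X=H$, the lower bound needs both $F$ and $\phi$. Take the parameters of Proposition 3.1.

If $\phi=0$, then $\|d^k\|\le\frac52r(x^k)$, and (3.1) gives $\min_{k<N}r(x^k)=O(N^{-1/2})$.

If $F=0$, let $E(x)=\frac12\min_y\{\phi(y)+\|y-x\|^2\}-\frac12\min\phi$. This convex function has the 1-Lipschitz gradient $x-\omega$, and $\langle d,x-\omega\rangle\ge2r(x)^2$. Hence
$$E(x^{k+1})\le E(x^k)-\frac{r(x^k)^4}{5M^2},\qquad E(x^k)\le D\,r(x^k).$$
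These give $E(x^k)=O(k^{-1/3})$. Summing the first inequality over $N/2\le k<N$ then gives $\min_{k<N}r(x^k)=O(N^{-1/3})$.

## 4 Conclusions

We have shown that, for $N\ge\max\{M/D,D/M\}^2$, the best dimension-free worst-case residue of Algorithm 3.1 on $\mathcal P(M,D)$, with subgradients supplied by an oracle, is of order $\sqrt{MD}\,N^{-1/4}$. The short step of [5] with the identity auxiliary mapping is thus already optimal for this direction, up to a constant factor. By contrast, replacing $\gamma$ by $-F(x)$ in (2.4) gives the projection and contraction direction$^{[12,13]}$, for which the usual argument yields $O(N^{-1/2})$.

Our bounds concern the iterates themselves, in dimension at least proportional to $N$. They do not cover fixed dimension, averaged outputs, negative steps, or a free choice of the auxiliary mappings and the subgradients at the same time.
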